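# Observation Order and Feedback Power Laws for Optimal Time Discretisation of Nonlinear Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-square optimal numerical solution of a system of stochastic differential equations (SDEs) from $N$ adaptively chosen values of the driving Wiener process. The coefficients may be nonlinear and time-varying. They are assumed smooth and globally Lipschitz in the state, with polynomially growing derivatives, and the initial state has finite moments. An observation strategy has lag $\ell$ if it never goes back in time by more than $\ell$. For commutative noise and every lag, we find the exact coefficient of $N^{-2}$ in the smallest terminal error, and in the smallest integral error over grids with vanishing mesh. If the budget $N$ is imposed on every path, the coefficient is determined by a backward equation, and the optimal grid density obeys a $1/3$ power law in feedback form. If the budget is imposed on average, the coefficient is explicit. For general noise and zero lag, we obtain the corresponding results with order $N^{-1}$ and a $1/2$ power law. Examples show that the coefficient can decrease strictly with the lag, and that observing in time order can increase it by an arbitrarily large factor.

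**Keywords:** stochastic differential equation, adaptive time discretisation, stochastic filtering, observation control, Brownian bridge, Bellman function, minimal error.

## 1. Introduction

A numerical solver of an SDE sees the driving Wiener process at finitely many moments. Its best output in the mean-square sense is a conditional expectation [Clark and Cameron (1980); Newton (1991)], so the choice of these moments is a problem of observation control. Vladimirov (2025, Theorem 3) solved this problem asymptotically for linear time-invariant systems with additive noise, under a Gram determinant condition, within the class of smoothly transformed uniform grids. For both terminal and integral errors, the optimal grid density is proportional to the cube root of a deterministic weight. He also pointed to dynamic programming, and to time-varying and nonlinear SDEs, as further directions.

Power laws of this kind go back to the regression designs of Sacks and Ylvisaker (1966). For scalar nonlinear SDEs and the terminal error, Cambanis and Hu (1996) found the best regular grid. Müller-Gronbach (2004) found the exact constants for all deterministic grids and for all sequential strategies; see also Müller-Gronbach (2002) for systems. His optimal adaptive methods first sample the whole time interval and then return to refine it, because the effect of a local error depends on the future noise.

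Such a return is not available to a recursive filter. Nor is it available to the usual step size controls, which at most reject the current step [Gaines and Lyons (1997); Foster and Jelinčič (2023)]. Time-ordered rules have been optimised for global path approximation [Hofmann, Müller-Gronbach and Ritter (2001)] and for the Euler scheme [Fukasawa and Obłój (2015)]. Li, Qiao and Zhang (2027) showed that the order of observations can change the convergence rate for the Cox–Ingersoll–Ross process. For smooth SDEs, the best constant at the terminal time under a restriction on this order has, to our knowledge, not been determined, even in the scalar case.

We determine it for systems with commutative noise and any bound $\ell$ on the length of a return, and for systems with general noise when no return is allowed. The results cover terminal and integral errors, with the number of observations bounded either on every path or on average. Vladimirov's constants are recovered without the determinant condition and among all sequential strategies. Müller-Gronbach's mean-square constants appear at the endpoint $\ell=T$, where $T$ is the horizon. The contribution of this paper is the range $0\le\ell<T$.

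Sections 2 and 3 specify the strategies and the error weights. Sections 4 and 5 reduce the error to a functional of the grid density, which is minimised in Section 6. The main result is Theorem 4 in Section 7. Section 8 compares the constants and gives examples, and Section 9 concludes.

## 2. Observation strategies and error functionals

Consider the Itô SDE in $\mathbb R^n$

$$
dX_t=f(t,X_t)\,dt+\sum_{a=1}^m g_a(t,X_t)\,dW^a_t,\qquad 0\le t\le T, \tag{1}
$$

driven by a standard Wiener process $W$ in $\mathbb R^m$. The following is assumed throughout.

**(A)** The maps $f,g_a$ are infinitely differentiable. Their first derivatives in $x$ are bounded, and all their derivatives grow at most polynomially in $x$, uniformly in $t$. The initial state $X_0$ is independent of $W$ and has finite moments of all orders.

Let $(\mathfrak F_t)$ be the augmented filtration generated by $X_0$ and $W$.

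A *strategy* observes $W$ successively at distinct times $\tau_1,\dots,\tau_\nu\in(0,T]$, one of which is $T$, with $\nu<\infty$ almost surely. After $k$ observations, the decision to stop and the next time $\tau_{k+1}$ are Borel functions of $X_0,W_{\tau_1},\dots,W_{\tau_k}$. The strategy has *lag* $\ell\in[0,T]$ if

$$
\tau_k\ge\tau_j-\ell\qquad\text{for all }j<k\le\nu. \tag{2}
$$

Strategies with lag $0$ are called *forward*, while lag $T$ is no restriction. We consider the *pathwise budget* $\nu\le N$ a.s. and the *mean budget* $\mathbf E\nu\le N$.

Let $0=t_0<t_1<\dots<t_\nu=T$ be the ordered nodes, and let $\mathfrak S$ be the $\sigma$-algebra generated by $X_0$ and all the observations. Denote by $u^+$ the smallest node which is not less than $u$. Fix a positive semi-definite matrix $M$ and a finite measure $\rho$ on $(0,T]$. With $\|x\|_M^2=x^{\mathrm T}Mx$, the error of the strategy is

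$$
\mathcal E=\mathbf E\int\big\|X_{u^+}-\mathbf E(X_{u^+}\mid\mathfrak S)\big\|_M^2\,\rho(du). \tag{3}
$$

No other estimator based on the same data has a smaller error.

The unit mass $\rho=\delta_T$ gives the *terminal* error. Lebesgue measure gives the *integral* error

$$
\mathbf E\sum_{k=1}^{\nu}\|X_{t_k}-\mathbf E(X_{t_k}\mid\mathfrak S)\|_M^2\,(t_k-t_{k-1}).
$$

On deterministic grids these are the two functionals of Vladimirov (2025). For sequences of strategies indexed by $N$, we use the condition

$$
\int(u^+-u)\,\rho(du)\to0\quad\text{in probability}. \tag{4}
$$

It always holds for the terminal error. For the integral error it means that the mesh tends to zero in probability.

Two properties of strategies will be needed.

**(P1)** *Given $\mathfrak S$, the deviations of $W$ from its chords over the intervals $[t_k,t_{k+1}]$ are independent Brownian bridges.*

This standard fact follows by induction on the number of observations, since each new time is a function of the preceding data. It also shows that, for a forward strategy, $\mathbf E(X_{t_k}\mid\mathfrak S)$ is the filtering estimate based on the data up to $t_k$.

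**(P2)** *For a strategy with lag $\ell$, the set of nodes in $(0,s]$ is $\mathfrak F_{(s+\ell)\wedge T}$-measurable.*

Indeed, run the strategy until it stops or first requests a time beyond $s+\ell$. This run uses only $X_0$ and the path up to $s+\ell$. By (2), all the remaining nodes exceed $s$.

## 3. Local errors and their weights

Put

$$
L^a=g_a^{\mathrm T}\partial_x,\qquad L^0=\partial_t+f^{\mathrm T}\partial_x+\tfrac12\sum_a\operatorname{Tr}(g_ag_a^{\mathrm T}\partial_x^2).
$$

Let $I_a,I_{ab},I_{abc}$ be the iterated Itô integrals over $[s,t]$. The first index is innermost, and the index $0$ stands for time. We treat two cases together, with $p=\gamma+1$ in both.

**Case (C): commutative noise, any lag.** Here $L^ag_b\equiv L^bg_a$ for $1\le a,b\le m$. This includes additive noise and all systems with $m=1$. Set $\gamma=2$, $c_0=1/12$ and

$$
Z_{s,t}=\int_s^t(W_u-W_s)\,du-\frac{t-s}{2}(W_t-W_s).
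$$

Let $\Gamma$ be the matrix with columns $L^af-L^0g_a$.

**Case (G): general noise, forward strategies only.** Set $\gamma=1$ and $c_0=1/4$. Let $Z_{s,t}$ be the vector of Lévy areas $\frac12(I_{ab}-I_{ba})$, $1\le a<b\le m$. Let $\Gamma$ be the matrix with the corresponding columns $L^ag_b-L^bg_a$.

In both cases,

$$
\mathbf E(Z_{s,t}\mid W_t-W_s)=0,\qquad \mathbf{cov}(Z_{s,t})=c_0(t-s)^p\,\mathrm{Id}. \tag{5}
$$

The first relation holds because reversing the order of the increments changes the sign of $Z_{s,t}$. The second follows from the Itô isometry. In case (C), $Z_{s,t}$ is the integral of the bridge and is independent of $W_t-W_s$.

Write $\|\cdot\|_q$ for the norm in $L^q(\mathbf P)$. A random quantity is called $O(h^\kappa)$ if its $L^q$ norm is at most $C_qh^\kappa$ for every $q\in[2,\infty)$, uniformly in the time indices. For $s\le t\le s+h$,

$$
X_t=\Psi(s,X_s,t-s,W_t-W_s)+\Gamma(s,X_s)Z_{s,t}+O(h^{(p+1)/2}), \tag{6}
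$$

and $Z_{s,t}=O(h^{p/2})$. Both estimates also hold for the suprema over $t$. Here $\Psi(s,x,\tau,w)-x$ is a polynomial in $(\tau,w)$ without constant term. Its coefficients and their derivatives grow at most polynomially in $x$.

To obtain (6), give the index $0$ weight two and the other indices weight one. Keep the terms of weight at most $p$ in the Itô–Taylor expansion [Kloeden and Platen (1992), Section 5.5]. The remainder is a finite sum of iterated integrals of weight at least $p+1$, whose integrands are polynomially growing functions of $X$. It is bounded as stated by the Burkholder–Davis–Gundy inequality.

The terms of weights one and two are

$$
fI_0+\sum_a g_aI_a+\sum_{a,b}L^ag_b\,I_{ab},
$$

and those of weight three are

$$
\sum_a(L^af\,I_{a0}+L^0g_a\,I_{0a})+\sum_{a,b,c}L^aL^bg_c\,I_{abc}.
$$

The symmetrisations of $I_{ab}$ and $I_{abc}$ are Hermite polynomials in $\tau=t-s$ and $w=W_t-W_s$. This gives (6) in case (G). In case (C), the operators $L^1,\dots,L^m$ commute, so $L^ag_b$ and $L^aL^bg_c$ are symmetric in all their indices. It remains to use $I_{a0}=\tau w^a/2+Z^a_{s,t}$ and $I_{0a}=\tau w^a/2-Z^a_{s,t}$.

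Let $J$ solve the variational equation

$$
dJ_t=\partial_xf(t,X_t)J_t\,dt+\sum_a\partial_xg_a(t,X_t)J_t\,dW^a_t,\qquad J_0=\mathrm{Id}.
$$

With $\|\cdot\|$ the Frobenius norm, define

$$
Y(t,u)=J_uJ_t^{-1}\Gamma(t,X_t),\qquad H_t=c_0\int_{(t,T]}\|\sqrt M\,Y(t,u)\|^2\rho(du). \tag{7}
$$

By (A), the field $Y$ is continuous on $[0,T]^2$, and its supremum has all moments. The weight $H_t$ measures the effect of a local error made at time $t$. In general it depends on the future noise.

## 4. Expansion in the bridges of a coarse grid

Put

$$
K=\lceil N^{3/4}\rceil,\qquad h=T/K,\qquad s_i=ih,\qquad Z_i=Z_{s_i,s_{i+1}},
$$

and let $\mathfrak C=\sigma(X_0,W_{s_1},\dots,W_{s_K})$. We call $[s_i,s_{i+1}]$ the $i$th *cell*. The use of a coarse grid of negligible cardinality follows Müller-Gronbach (2004). The proof below uses the coupling of noise employed by Müller-Gronbach and Yaroslavtseva (2023).

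**Lemma 1.** *There are $\mathfrak C$-measurable matrices $Y_{ij}$, $0\le i<j\le K$, and a $\mathfrak C$-measurable random field $\chi$ such that*

$$
X_t=\chi(t,W_t)+\sum_{i<j}Y_{ij}Z_i+r_t,\qquad j=\lfloor t/h\rfloor, \tag{8}
$$

*with $\mathbf E\sup_{t\le T}|r_t|^2=o(N^{-\gamma})$. Moreover, for every $q<\infty$,*

$$
\max_{i<j}\|Y_{ij}-Y(s_i,s_j)\|\to0\quad\text{in }L^q(\mathbf P). \tag{9}
$$

*Proof.* We will use the following stability estimate three times. Suppose $e_{i+1}=e_i+\alpha_i+\beta_i$ for $i_0\le i<K$, where the $\beta_i$ are martingale differences. Suppose also that, for some $q\ge2$,

$$
\|e_{i_0}\|_q\le C\varepsilon,\qquad \|\alpha_i\|_q\le Ch(\|e_i\|_q+\varepsilon),\qquad \|\beta_i\|_q\le Ch^{1/2}(\|e_i\|_q+\varepsilon). \tag{10}
$$

The Burkholder and Minkowski inequalities give $\|e_j\|_q^2\le C'(\varepsilon^2+h\sum_{i<j}\|e_i\|_q^2)$. By Gronwall's lemma, $\max_j\|e_j\|_q\le C''\varepsilon$.

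*Step 1: coupling.* Obtain $\widetilde W$ from $W$ by replacing the bridges over the cells with independent copies. Let $\widetilde X$ and $\widetilde Z_i$ correspond to $\widetilde W$, with $\widetilde X_0=X_0$. Let $\mathfrak H_i$ be generated by $X_0$ and both paths up to $s_i$. Put

$$
\delta_i=X_{s_i}-\widetilde X_{s_i},\qquad \xi_i=\mathbf E(X_{s_i}\mid\mathfrak C)=\mathbf E(\widetilde X_{s_i}\mid X_0,W).
$$

The vector $\xi_i$ depends only on $X_0,W_{s_1},\dots,W_{s_i}$.

On the $i$th cell, let $X'$ be the solution driven by $W$ with $X'_{s_i}=\widetilde X_{s_i}$. Omitting the time arguments, we have

$$
\delta_{i+1}=\delta_i+\int_{s_i}^{s_{i+1}}\!\big(f(X)-f(X')\big)dt+\sum_a\int_{s_i}^{s_{i+1}}\!\big(g_a(X)-g_a(X')\big)dW^a+\zeta_i, \tag{11}
$$

where $\zeta_i=X'_{s_{i+1}}-\widetilde X_{s_{i+1}}$. The two terms of $\zeta_i$ have the same conditional law given $\mathfrak H_i$, so $\mathbf E(\zeta_i\mid\mathfrak H_i)=0$. When (6) is applied to both of them, the terms with $\Psi$ cancel:

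$$
\zeta_i=\Gamma(s_i,\widetilde X_{s_i})(Z_i-\widetilde Z_i)+O(h^{(p+1)/2})=O(h^{p/2}). \tag{12}
$$

Also, $\|X_t-X'_t\|_q\le C\|\delta_i\|_q$ on the cell. Thus (10) holds with $\varepsilon=h^{\gamma/2}$, and

$$
\delta_i=O(h^{\gamma/2}),\qquad X_{s_i}-\xi_i=\mathbf E(\delta_i\mid X_0,W)=O(h^{\gamma/2}). \tag{13}
$$

*Step 2: linearisation.* Define

$$
P_i=\mathrm{Id}+h\,\partial_xf(s_i,\xi_i)+\sum_a\partial_xg_a(s_i,\xi_i)(W^a_{s_{i+1}}-W^a_{s_i}),
$$

$$
Y_{ij}=P_{j-1}\cdots P_{i+1}\Gamma(s_i,\xi_i),
$$

where an empty product is the identity.

On the $i$th cell, $X_t-X'_t=\delta_i+O(h^{p/2})$, and both $X_t$ and $X'_t$ equal $\xi_i+O(h^{1/2})$. The mean value formula therefore gives

$$
f(t,X_t)-f(t,X'_t)=\partial_xf(s_i,\xi_i)\delta_i+O(h^{p/2}),
$$

and likewise for $g_a$. In (12), we may replace $\widetilde X_{s_i}$ with $\xi_i$ without changing the order of the remainder. Hence (11) becomes

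$$
\delta_{i+1}=P_i\delta_i+\Gamma(s_i,\xi_i)(Z_i-\widetilde Z_i)+\alpha'_i+\beta'_i,
$$

where $\alpha'_i=O(h^{1+p/2})$, $\beta'_i=O(h^{(p+1)/2})$ and $\mathbf E(\beta'_i\mid\mathfrak H_i)=0$.

The vectors $e_j=\delta_j-\sum_{i<j}Y_{ij}(Z_i-\widetilde Z_i)$ satisfy $e_0=0$ and $e_{j+1}=P_je_j+\alpha'_j+\beta'_j$. Since $\partial_xf$ and $\partial_xg_a$ are bounded, (10) applies and yields $e_j=O(h^{p/2})$. Taking the conditional expectation given $(X_0,W)$ and using (5), we obtain

$$
X_{s_j}=\xi_j+\sum_{i<j}Y_{ij}Z_i+O(h^{p/2}). \tag{14}
$$

*Step 3: intermediate times.* For $j=\lfloor t/h\rfloor$, put $\chi(t,w)=\Psi(s_j,\xi_j,t-s_j,w-W_{s_j})$. By (6), (13) and the form of $\Psi$,

$$
X_t-\chi(t,W_t)=X_{s_j}-\xi_j+O(h^{p/2}),
$$

and the estimate holds for the supremum over $t\in[s_j,s_{j+1})$. Together with (14), this gives (8) with a remainder whose supremum over each cell is $O(h^{p/2})$. Summing the tenth moments over the cells, we get

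$$
\mathbf E\sup_t|r_t|^2\le CK^{1/5}h^p\le C'N^{-\frac34(p-\frac15)}.
$$

The exponent $\frac34(p-\frac15)$ equals $2.1$ for $\gamma=2$ and $1.35$ for $\gamma=1$. In both cases it exceeds $\gamma$.

*Step 4: the weights.* We have $Y(s_i,s_{i+1})-Y_{i,i+1}=O(h^{1/2})$. For $j>i$, the variational equation shows that $Y(s_i,s_{j+1})-P_jY(s_i,s_j)$ is the sum of a term $O(h^{3/2})$ and a martingale difference $O(h)$. By (10), $Y(s_i,s_j)-Y_{ij}=O(h^{1/2})$.

The $L^q$ norm of the maximum in (9) is therefore at most $C_qK^{2/q}h^{1/2}$. This tends to zero for $q>4$, which proves (9) for all $q$. ∎

## 5. Fine-grid behaviour of the error functional

Let $(\pi_N)$ be a sequence of strategies satisfying (4). A *refinement* is a sequence of strategies $\pi'_N$ with the following properties:

- the nodes of $\pi'_N$ include those of $\pi_N$ and all the $s_i$;
- the mesh of $\pi'_N$ is at most $C_1/N$ for a constant $C_1$;
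- in case (G), $\pi'_N$ is forward.

Its observation $\sigma$-algebra $\mathfrak S'$ contains $\mathfrak S$ and $\mathfrak C$. Let $\mathcal E'_N$ be the quantity (3) with $\mathfrak S'$ in place of $\mathfrak S$, but with $u^+$ still defined by $\pi_N$. Then $\mathcal E'_N\le\mathcal E(\pi_N)$.

For $s_i\le t<s_{i+1}$, put

$$
\Theta^N_t=\frac{N^\gamma}{h}\sum_{\Delta\subset[s_i,s_{i+1}]}|\Delta|^p\le C_1^\gamma, \tag{15}
$$

where $\Delta$ runs over the intervals between consecutive nodes of $\pi'_N$.

**Lemma 2.** *For every refinement,*

$$
N^\gamma\mathcal E'_N=\mathbf E\int_0^TH_t\Theta^N_t\,dt+o(1). \tag{16}
$$

*Proof.* Write $Z_\Delta=Z_{s,t}$ for $\Delta=[s,t]$. The difference $Z_i-\sum_{\Delta\subset[s_i,s_{i+1}]}Z_\Delta$ is the value of the functional $Z_i$ on the polygonal interpolant of the observations. It is therefore $\mathfrak S'$-measurable. By (P1) and (5), the $Z_\Delta$ are conditionally independent and centred given $\mathfrak S'$.

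The vector $\chi(u^+,W_{u^+})$ and the index $j(u)=\lfloor u^+/h\rfloor$ are also $\mathfrak S'$-measurable. Thus (8) and the triangle inequality give

$$
\sqrt{\mathcal E'_N}=\sqrt{\mathcal Q_N}+o(N^{-\gamma/2}),\qquad \mathcal Q_N=\mathbf E\sum_i\sum_{\Delta\subset[s_i,s_{i+1}]}Z_\Delta^{\mathrm T}Q_iZ_\Delta, \tag{17}
$$

where

$$
Q_i=\int_{\{u:\,j(u)>i\}}Y_{i,j(u)}^{\mathrm T}MY_{i,j(u)}\,\rho(du).
$$

By (9), $\max_i\|Q_i\|$ is bounded in every $L^q$.

Put $H^N_t=c_0\operatorname{Tr}Q_i$ on $[s_i,s_{i+1})$. We claim that

$$
N^\gamma\mathcal Q_N=\mathbf E\int_0^TH^N_t\Theta^N_t\,dt+o(1). \tag{18}
$$

In case (C), this holds without a remainder, because $\mathbf{cov}(Z_\Delta\mid\mathfrak S')=c_0|\Delta|^3\mathrm{Id}$.

In case (G), the nodes of $\pi'_N$ are stopping times, and the length of each interval is known at its left endpoint. By the strong Markov property and (5), the successive terms of

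$$
D_i=\sum_{\Delta\subset[s_i,s_{i+1}]}\big(Z_\Delta Z_\Delta^{\mathrm T}-c_0|\Delta|^2\mathrm{Id}\big)
$$

are martingale differences. Brownian scaling gives

$$
\mathbf E\|D_i\|^2\le C\,\mathbf E\sum_{\Delta\subset[s_i,s_{i+1}]}|\Delta|^4\le C'hN^{-3}.
$$

By the Cauchy–Schwarz inequality, the remainder in (18) satisfies

$$
N\Big|\sum_i\mathbf E\operatorname{Tr}(Q_iD_i)\Big|\le CNK(hN^{-3})^{1/2}\le C'(Nh)^{-1/2}\to0.
$$

This proves (18).

By (4), $s_{j(u)}\to u$ in $\rho\times\mathbf P$-measure. Using (9) and the continuity of $Y$, the integrand defining $H^N_t$ converges in $dt\times\rho\times\mathbf P$-measure to $c_0\mathbf 1_{\{t<u\}}\|\sqrt M\,Y(t,u)\|^2$. Here we used that the diagonal $t=u$ is a null set.

These integrands are bounded in $L^2$, so $H^N\to H$ in $L^1(dt\times\mathbf P)$. Since $\Theta^N$ is uniformly bounded, (17) and (18) imply (16). ∎

## 6. Bellman function for the grid density

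Fix $\ell\in[0,T]$, with $\ell=0$ in case (G), and put

$$
\mathfrak G_t=\mathfrak F_{(t+\ell)\wedge T},\qquad F_t=\mathbf E(H_t\mid\mathfrak G_t),\qquad \Lambda_t=\int_t^TF_s^{1/p}\,ds. \tag{19}
$$

We take $F$ to be the optional projection of $H$. By the martingale representation theorem, all $\mathfrak G$-martingales have continuous versions.

A *density* is a nonnegative $\mathfrak G$-progressive process $\psi$. It is admissible for the pathwise budget if $\int_0^T\psi_t\,dt\le1$ a.s., and for the mean budget if $\mathbf E\int_0^T\psi_t\,dt\le1$. With the convention $0/0=0$, its cost is

$$
\mathcal J(\psi)=\mathbf E\int_0^T\frac{H_t}{\psi_t^\gamma}\,dt=\mathbf E\int_0^T\frac{F_t}{\psi_t^\gamma}\,dt. \tag{20}
$$

For the mean budget, Hölder's inequality shows that the minimum of $\mathcal J$ and a minimiser are

$$
\overline\Phi(\ell)=(\mathbf E\Lambda_0)^p,\qquad \psi^*_t=F_t^{1/p}/\mathbf E\Lambda_0. \tag{21}
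$$

For the pathwise budget, (20) is a consumption problem with power utility and a random weight. Its treatment by a backward equation is familiar in mathematical finance [Schroder and Skiadas (1999); Cheridito and Hu (2011)]. We include a proof because $F$ may vanish and because the relevant equation

$$
V_t=p\,\mathbf E\Big(\int_t^TF_s^{1/p}V_s^{\gamma/p}\,ds\ \Big|\ \mathfrak G_t\Big),\qquad 0\le t\le T, \tag{22}
$$

always has the zero solution. By a solution we mean a nonnegative continuous adapted process with $\mathbf E\int_0^TV_t\,dt<\infty$.

**Lemma 3.** *Equation (22) has a greatest solution $V$. It is the increasing limit of the Picard iterations started from $\mathbf E(\Lambda_t^p\mid\mathfrak G_t)$. For the pathwise budget, the minimum of $\mathcal J$ is*

$$
\Phi(\ell)=\mathbf EV_0. \tag{23}
$$

*A minimiser is given by*

$$
\psi^*_t=y_t\Big(\frac{F_t}{V_t}\Big)^{1/p},\qquad y_t=1-\int_0^t\psi^*_s\,ds=\exp\Big(-\int_0^t\Big(\frac{F_s}{V_s}\Big)^{1/p}ds\Big) \tag{24}
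$$

*before the first zero of $V$, and by $\psi^*_t=0$ from then on.*

*Proof. Construction.* Let $\mathcal B$ be the monotone operator on the right-hand side of (22). Put

$$
\underline V_t=\mathbf E(\Lambda_t^p\mid\mathfrak G_t),\qquad \overline V_t=(T-t)^\gamma\,\mathbf E\Big(\int_t^TF_s\,ds\ \Big|\ \mathfrak G_t\Big).
$$

Hölder's inequality gives $\underline V\le\overline V$. Since $\Lambda_t^p=p\int_t^TF_s^{1/p}\Lambda_s^\gamma\,ds$ and $\mathbf E(\Lambda_s^\gamma\mid\mathfrak G_s)\le\underline V_s^{\gamma/p}$, we have $\underline V\le\mathcal B\underline V$. The product rule and the arithmetic–geometric mean inequality give

$$
\overline V_t=\mathbf E\Big(\int_t^T\Big((T-s)^\gamma F_s+\frac{\gamma\overline V_s}{T-s}\Big)ds\ \Big|\ \mathfrak G_t\Big)\ge(\mathcal B\overline V)_t.
$$

Hence $\mathcal B^k\underline V$ increases to a process $V$ with $\underline V\le V\le\overline V$. By monotone convergence it satisfies (22), and we take its continuous version.

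*Every solution is a lower bound for the cost.* Let $U$ be any solution. By Hölder's inequality, $F^{1/p}U^{\gamma/p}$ is integrable, so

$$
\mathcal M_s=U_s+p\int_0^sF^{1/p}U^{\gamma/p}\,dr
$$

is a uniformly integrable martingale.

Fix $t$ and a density with $\int_t^T\psi\,ds\le1$, and put $y_s=1-\int_t^s\psi\,dr$. As long as $y>0$,

$$
d\Big(\frac U{y^\gamma}\Big)=\frac{d\mathcal M}{y^\gamma}+\Big(\frac{\gamma U\psi}{y^p}-\frac{pF^{1/p}U^{\gamma/p}}{y^\gamma}\Big)ds. \tag{25}
$$

By the arithmetic–geometric mean inequality, the drift is at least $-F/\psi^\gamma$. Equality holds when $U>0$ and $\psi=y(F/U)^{1/p}$.

Apply (25) to $\theta\psi$ with $0<\theta<1$, for which $y\ge1-\theta$, and localise. Since $0\le U\le\mathcal M$ and $U_T=0$, the terminal term vanishes in the limit. Letting $\theta\to1$ gives

$$
U_t\le\mathbf E\Big(\int_t^TF\psi^{-\gamma}\,ds\ \Big|\ \mathfrak G_t\Big). \tag{26}
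$$

*The solution $V$ is attained.* Start the feedback (24) at time $t$ with $y_t=1$. Let $\sigma_k=\inf\{s\ge t:V_s\le1/k\}$. These times increase to the first zero $\sigma\le T$ of $V$ on $[t,T]$.

Up to $\sigma_k$, the feedback is well defined and $y>0$. By (25), the process $V/y^\gamma+\int_t^{\cdot}F(\psi^*)^{-\gamma}ds$, stopped at $\sigma_k$, is a nonnegative local martingale. It is thus a supermartingale, and letting $k\to\infty$ yields

$$
\mathbf E\Big(\int_t^\sigma F(\psi^*)^{-\gamma}\,ds\ \Big|\ \mathfrak G_t\Big)\le V_t. \tag{27}
$$

The nonnegative supermartingale $V$ stays at zero after $\sigma$. For each rational $s$, the inequality $V_s\ge\underline V_s$ implies that $\Lambda_s=0$ a.s. on $\{V_s=0\}$. Hence $\Lambda_\sigma=0$, and $\sigma$ may be replaced with $T$ in (27).

Comparing (26) and (27) gives $U_t\le V_t$, so $V$ is the greatest solution. Taking $U=V$ and $t=0$ gives (23) and the optimality of (24). ∎

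## 7. Power laws under a constraint on the observation order

**Theorem 4.** *Assume (A). In case (C), let $\ell_N\to\ell$ be any convergent sequence in $[0,T]$. In case (G), let $\ell_N=\ell=0$. For the pathwise budget, let $\Phi_*=\Phi(\ell)$ and let $\psi^*$ be given by (24). For the mean budget, let $\Phi_*=\overline\Phi(\ell)$ and let $\psi^*$ be given by (21).*

*(a) Every sequence of strategies $\pi_N$ with budget $N$ and lag $\ell_N$ which satisfies (4) has*

$$
\liminf_{N\to\infty}N^\gamma\mathcal E(\pi_N)\ge\Phi_*.
$$

*(b) There is such a sequence, with mesh tending to zero uniformly, for which $N^\gamma\mathcal E(\pi_N)\to\Phi_*$.*

*(c) Suppose that $\mathbf E\int_0^T\psi^*_t\,dt=1$. Then every sequence in (a) with $N^\gamma\mathcal E(\pi_N)\to\Phi_*$ satisfies*

$$
\frac1N\#\{k:\tau_k\le t\}\to\int_0^t\psi^*_s\,ds\quad\text{in probability},\qquad 0\le t<T.
$$

*In particular, the smallest terminal mean-square error over all strategies with budget $N$ and lag $\ell_N$, and over all estimators, is $(\Phi_*+o(1))N^{-\gamma}$.*

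*Proof.* Let

$$
\eta=h\big(2+\lceil|\ell_N-\ell|/h\rceil\big),
$$

so that $\eta\to0$. Fix $0<\varepsilon<1/T$ and take $N$ large. For a process $\psi\ge\varepsilon$, define its delay by

$$
(\mathcal D\psi)_t=\varepsilon\quad(t<\eta),\qquad (\mathcal D\psi)_t=\psi_{t-\eta}\quad(t\ge\eta).
$$

Then $\int_0^T\mathcal D\psi\,dt\le\int_0^T\psi\,dt$. Moreover,

$$
\mathbf E\int_0^T\frac{H\,dt}{(\mathcal D\psi)^\gamma}\le\mathbf E\int_0^T\frac{H\,dt}{\psi^\gamma}+\varepsilon^{-\gamma}\,\mathbf E\Big(\int_0^\eta H_t\,dt+\int_0^{T-\eta}|H_{t+\eta}-H_t|\,dt\Big). \tag{28}
$$

The last term does not depend on $\psi$. It tends to zero by the continuity of translations in $L^1$.

*(a)* Split every cell into $\kappa=\lceil\varepsilon Nh\rceil$ equal parts and add the division points to $\pi_N$. In case (C), observe the missing points at the end. In case (G), merge the two sets of nodes in increasing order. This is a forward strategy, because the next node of $\pi_N$ is always known from the data already collected. We obtain a refinement with mesh at most $1/(\varepsilon N)$.

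Let $n_i$ be the number of nodes of $\pi_N$ in $(s_i,s_{i+1}]$, and put

$$
\psi^N_t=\frac{n_i+\kappa}{Nh}\ge\varepsilon,\qquad s_i\le t<s_{i+1}.
$$

The $i$th cell contains at most $n_i+\kappa$ intervals of the refinement. Jensen's inequality in (15) therefore gives $\Theta^N\ge(\psi^N)^{-\gamma}$.

By (P2), $\psi^N_t$ is $\mathfrak F_{(t+h+\ell_N)\wedge T}$-measurable. Since $h+\ell_N-\eta\le\ell$, the step process $\mathcal D\psi^N$ is $\mathfrak G$-progressive. Also, $\int_0^T\psi^Ndt=(\nu+K\kappa)/N$. Hence

$$
\widehat\psi^N=\frac{\mathcal D\psi^N}{\lambda_N},\qquad \lambda_N=1+\frac{K\kappa}{N}\to1+\varepsilon T,
$$

is admissible for the budget under consideration. By (28) and Lemma 2,

$$
\Phi_*\le\mathcal J(\widehat\psi^N)\le\lambda_N^\gamma\big(N^\gamma\mathcal E(\pi_N)+o(1)\big). \tag{29}
$$

Letting $N\to\infty$ and then $\varepsilon\to0$ proves (a).

*(b)* The density $\psi=(1-\varepsilon T)\psi^*+\varepsilon$ is admissible, and $\mathcal J(\psi)\le(1-\varepsilon T)^{-\gamma}\Phi_*$. Define

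$$
(\Pi_N\phi)_t=\mathbf E\Big(\frac1h\int_{s_i}^{s_{i+1}}\phi_s\,ds\ \Big|\ \mathfrak C\Big),\qquad s_i\le t<s_{i+1},
$$

and put $\phi^N=\Pi_N\mathcal D\psi$. Then $\phi^N\ge\varepsilon$ and

$$
\int_0^T\phi^N_t\,dt\le\mathbf E\Big(\int_0^T\psi_t\,dt\ \Big|\ \mathfrak C\Big).
$$

Thus $\phi^N$ obeys the same budget constraint as $\psi$.

The operators $\Pi_N$ are contractions in $L^1(dt\times\mathbf P)$. They converge to the identity on products of a continuous function of time and a bounded continuous function of $X_0$ and finitely many values of $W$. These products span a dense subspace, and $\mathcal D\psi\to\psi$ in $L^1$. Hence $\phi^N\to\psi$ in $L^1$.

Let $d=\lfloor\ell_N/h\rfloor$. By the choice of $\eta$, we have $s_{i+1}-\eta+\ell\le(i+d)h$. The integral of $\mathcal D\psi$ over the $i$th cell is therefore $\mathfrak F_{s_{(i+d)\wedge K}}$-measurable. Later increments of $W$ are independent of this $\sigma$-algebra, so

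$$
n_i=\big\lceil(N-K)h\,\phi^N_{s_i}\big\rceil
$$

is a function of $X_0,W_{s_1},\dots,W_{s_{(i+d)\wedge K}}$.

Define $\pi_N$ by performing the following two steps for $i=0,\dots,K-1$, skipping the points already observed.

1. Observe $W$ at $s_1,\dots,s_{(i+d)\wedge K}$ in increasing order, and compute $n_i$.
2. Observe $W$ at $s_i+kh/n_i$, $k=1,\dots,n_i$, in increasing order.

Each new point in step 1 exceeds all earlier nodes. In step 2 the strategy goes back by at most $dh\le\ell_N$. It is forward when $\ell_N=0$. The budget is respected, since

$$
\nu=\sum_in_i\le K+(N-K)\int_0^T\phi^N_t\,dt.
$$

The mesh is at most $h$ and at most $1/(\varepsilon(N-K))$. Hence $(\pi_N)$ satisfies (4) and is its own refinement, with

$$
\Theta^N\le\Big(\frac N{N-K}\Big)^\gamma(\phi^N)^{-\gamma}.
$$

Lemma 2 and dominated convergence give

$$
\limsup_{N\to\infty}N^\gamma\mathcal E(\pi_N)\le\mathcal J(\psi)\le(1-\varepsilon T)^{-\gamma}\Phi_*.
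$$

Now let $\varepsilon=\varepsilon_N\to0$ sufficiently slowly. The mesh remains at most $h$, and (b) follows in view of (a).

*(c)* By (29), we can let $\varepsilon=\varepsilon_N\to0$ so slowly that $\mathcal J(\widehat\psi^N)\to\Phi_*$. Then also $\lambda_N\to1$. Put

$$
G(x,z)=x^{-\gamma}+z^{-\gamma}-2\Big(\frac{x+z}2\Big)^{-\gamma}.
$$

For fixed $z>0$, this function vanishes at $x=z$. It is strictly decreasing for $x<z$ and strictly increasing for $x>z$.

The admissible set is convex, so

$$
\mathbf E\int_0^T\mathbf 1_{\{F>0\}}\,F\,G(\widehat\psi^N,\psi^*)\,dt\le\mathcal J(\widehat\psi^N)-\Phi_*\to0.
$$

Therefore $\widehat\psi^N\to\psi^*$ in measure on $\{F>0\}$. Outside this set, $\psi^*=0$. Since $\mathbf E\int\widehat\psi^Ndt\le1=\mathbf E\int\psi^*dt$, dominated convergence gives

$$
\mathbf E\int_0^T|\widehat\psi^N-\psi^*|\,dt\le2\,\mathbf E\int_0^T\max(\psi^*-\widehat\psi^N,0)\,dt\to0.
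$$

Finally, for $s_i\le T-\eta$,

$$
\frac1N\#\{k:\tau_k\le s_i\}=\lambda_N\int_\eta^{s_i+\eta}\widehat\psi^N_t\,dt-\frac{i\kappa}N,\qquad 0\le\frac{i\kappa}N\le\lambda_N-1.
$$

Applying this to the two coarse nodes adjacent to $t$ proves (c). ∎

The same proof applies to deterministic grids, since they produce deterministic densities in (a), and conversely in (b). Their best constant is

$$
\Phi_{\det}=\Big(\int_0^T(\mathbf EH_t)^{1/p}\,dt\Big)^p.
$$

In case (C) with $\ell=T$, the iteration of Lemma 3 is stationary. This gives

$$
\Phi(T)=\mathbf E\Big(\int_0^TH_t^{1/3}dt\Big)^3,\qquad \overline\Phi(T)=\Big(\mathbf E\int_0^TH_t^{1/3}dt\Big)^3.
$$

For scalar equations and the terminal error, these are the squares of the mean-square limits in Müller-Gronbach (2004, Theorem 1(ii) and (i)).

For $\ell=0$, the Markov property makes $F_t$ and all the Picard iterates functions of $(t,X_t)$. Hence $F_t=F(t,X_t)$ and $V_t=v(t,X_t)$, and (22) is the integral form of

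$$
L^0v+pF^{1/p}v^{\gamma/p}=0,\qquad v(T,\cdot)=0.
$$

The Bellman function is $v(t,x)/y^\gamma$, where $y$ is the unused fraction of the budget. For commutative noise, the optimal density is thus $y\sqrt[3]{F/v}$.

A step size control which tries steps of length at most $\ell_N\to0$, and never revises an accepted step, has lag $\ell_N$. By Theorem 4, step rejection of this kind cannot improve on the forward constant when the noise is commutative.

**Corollary 5.** *Let $f=Ax$ and $(g_1,\dots,g_m)=B$, with arbitrary constant matrices $A,B$. Put*

$$
H_t=\tfrac1{12}\|\sqrt Me^{(T-t)A}AB\|^2\qquad\text{or}\qquad H_t=\tfrac1{12}\int_0^{T-t}\|\sqrt Me^{sA}AB\|^2ds
$$

*for the terminal or the integral error, respectively. For either budget and any lag, and without a restriction on the mesh,*

$$
\lim_{N\to\infty}N^2\inf\mathcal E=\Big(\int_0^TH_t^{1/3}dt\Big)^3.
$$

*If this number is positive, every asymptotically optimal sequence has the limiting grid density $H_t^{1/3}/\int_0^TH_s^{1/3}ds$ in the sense of Theorem 4(c).*

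*Proof.* Here $\Gamma=AB$ and $J_t=e^{tA}$, so (7) gives the stated deterministic weights. Consequently $V=\Lambda^3$, and both (21) and (24) reduce to $\psi^*=H^{1/3}/\Lambda_0$.

It remains to remove (4) for the integral error. By (P1), retaining only the contribution of the last bridge at each node gives

$$
\mathcal E\ge\mathbf E\sum_k(t_k-t_{k-1})\,\omega(t_k-t_{k-1}),\qquad \omega(\tau)=\min_C\int_0^\tau\|\sqrt Me^{sA}B-C\|^2ds,
$$

where the minimum is over constant matrices. The function $\omega$ is nondecreasing.

If $\omega(\tau)=0$ for some $\tau>0$, then $H\equiv0$ by analyticity, and the lower bound is trivial. Otherwise, $\mathcal E\to0$ forces the mesh to tend to zero in probability. Thus (4) holds along every subsequence on which $N^2\mathcal E$ is bounded. ∎

## 8. Comparison of the constants and illustrative examples

In case (C), we have $\Phi_{\det}\ge\Phi(0)\ge\Phi(\ell)\ge\Phi(T)$. These constants coincide for the systems of Corollary 5. The next result gives criteria for them to differ.

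**Proposition 6.** *Suppose $H>0$ almost everywhere on $[0,T]\times\Omega$.*

*(a) In either case, $\Phi(\ell)=\Phi_{\det}$ if and only if $F_t/\mathbf EH_t$ coincides almost everywhere with a $\mathfrak G$-martingale on $[0,T)$.*

*(b) In case (C), suppose that $H$ is $(\mathfrak F_t)$-adapted and that, for every $s<T$, the integral $\int_s^TH_t^{1/3}dt$ is not $\mathfrak F_s$-measurable. Then $\Phi$ is strictly decreasing on $[0,T]$.*

*Proof.* Since $F>0$ almost everywhere, the minimiser of $\mathcal J$ is unique by strict convexity. Also, $V$ and $y$ in (24) are positive on $[0,T)$.

(a) Let $\psi^0$ be the normalised deterministic density proportional to $(\mathbf EH_t)^{1/p}$, and put $\mu_t=F_t/\mathbf EH_t$. Then $\mathcal J(\psi^0)=\Phi_{\det}$ and $F/(\psi^0)^p=\Phi_{\det}\,\mu$.

Suppose $\mu$ is a martingale and $\psi$ is admissible. For $t<T$,

$$
\mathbf E\int_0^t\mu_s\psi_s\,ds=\mathbf E\Big(\mu_t\int_0^t\psi_s\,ds\Big)\le1=\mathbf E\int_0^T\mu_s\psi^0_s\,ds.
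$$

Let $t\to T$. By convexity,

$$
\mathcal J(\psi)\ge\mathcal J(\psi^0)-\gamma\Phi_{\det}\,\mathbf E\int_0^T\mu_s(\psi_s-\psi^0_s)\,ds\ge\Phi_{\det}.
$$

Conversely, if the constants coincide, then $\psi^*=\psi^0$ and $y$ is deterministic. By (24), $\Phi_{\det}\,\mu=V/y^p$ almost everywhere. Moreover, $d(V/y^p)=y^{-p}d\mathcal M$, where $\mathcal M$ is the martingale part of $V$. Since $y$ is deterministic, positive and monotone, $V/y^p$ is a martingale on $[0,T)$.

(b) Here $F=H$ for every lag. Suppose $\Phi(\ell)=\Phi(\ell')$ with $\ell<\ell'$. By uniqueness, the minimiser $\psi^*$ for $\ell'$ coincides with the minimiser for $\ell$.

Put $\theta=T-\ell'$. On $[\theta,T]$, the filtration for $\ell'$ equals $\mathfrak F_T$. There we have $V=\Lambda^3$ and

$$
\psi^*_t=y_\theta H_t^{1/3}/\Lambda_\theta.
$$

Choose $\delta>0$ such that $s=\theta+\delta+\ell<T$. The three positive variables

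$$
y_\theta,\qquad \int_\theta^{\theta+\delta}\psi^*_t\,dt,\qquad \int_\theta^{\theta+\delta}H_t^{1/3}dt
$$

are $\mathfrak F_s$-measurable. Hence so is $\Lambda_\theta$, and therefore so is $\Lambda_s$. This contradicts the assumption. ∎

In the following examples, the error is terminal and $M=\mathrm{Id}$.

**Example 1 (all the constants differ).** Let $X=(U,S)$, with $dU=dW$, $dS=\sin U\,dt$ and $X_0=0$. Then $H_t=\frac1{12}\cos^2W_t$.

The continuous nonnegative process $H_t/\mathbf EH_t$ can hit zero and leave it, so it is not a martingale. The assumption of Proposition 6(b) holds because $\int_s^TH_t^{1/3}dt$ is a nonconstant continuous functional of the future increments, and Wiener measure has full support. Thus

$$
\Phi_{\det}>\Phi(\ell)>\Phi(\ell'),\qquad 0\le\ell<\ell'\le T.
$$

**Example 2 (an unbounded cost of time order).** Consider a geometric Brownian motion and its integral:

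$$
dU=-\tfrac12\sigma^2U\,dt+\sigma U\,dW,\qquad dS=U\,dt,\qquad U_0=1,\quad\sigma>0.
$$

Here $H_t=\sigma^2U_t^2/12$ is a martingale. By Proposition 6(a), $\Phi(0)=\Phi_{\det}=\sigma^2T^3/12$. Under a pathwise budget, forward adaptation therefore gains nothing asymptotically over the uniform grid.

On the other hand, $\mathbf EU_t^{2/3}=\mathbf EU_t^{4/3}=e^{-4\sigma^2t/9}$ and $\mathbf EU_t^2=1$. By the independence of increments,

$$
\Phi(T)=\frac{\sigma^2}{2}\int_{0<r<s<t<T}e^{-4\sigma^2(t-r)/9}\,dr\,ds\,dt\le\frac{81\,T}{32\,\sigma^2}.
$$

Hence $\Phi(0)/\Phi(T)\ge\frac8{243}\sigma^4T^2$, which is unbounded.

**Example 3 (explicit dependence on the lag).** Müller-Gronbach (2004, Example 1) considers the scalar equation $dX=\beta tX\,dW$, with $X_0=1$ and $T=1$. For this equation $H_t=\beta^2X_1^2/12$, and (21) gives

$$
\overline\Phi(\ell)=\frac{\beta^2}{12}\,e^{\beta^2/3}\Big(\int_0^1\exp\Big(-\frac{4\beta^2}{27}\min(t+\ell,1)^3\Big)dt\Big)^3.
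$$

For $\beta\ne0$, this is strictly decreasing in $\ell$. The unrestricted constant is thus unattainable with any lag $\ell<1$.

**Example 4 (noncommutative noise).** Take the stochastic volatility model $dS=U\,dW^1$, $dU=U\,dW^2$, $U_0=1$, which is used as a test problem by Foster and Jelinčič (2023). In case (G), $H_t=U_t^2/4$, and $H_t/\mathbf EH_t$ is a martingale. By Proposition 6(a) and (21),

$$
\Phi(0)=\Phi_{\det}=(e^{T/2}-1)^2,\qquad \overline\Phi(0)=T^2/4.
$$

The optimal forward density for the mean budget is $U_t/T$.

## 9. Conclusion

Under assumption (A), a restriction on the order of observations turns asymptotically into a filtration constraint on the grid density. For commutative noise this yields exact mean-square constants for every lag, and the $1/3$ power law becomes a feedback law involving the conditional error weight and the Bellman function. For general noise, forward strategies obey a $1/2$ power law. The cost measure counts observations only, so the work of evaluating the conditional expectations and the Bellman function is not included. Positive lags with noncommutative noise are not covered, since the martingale estimate in Lemma 2 requires each step length to be known in advance.
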